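# Only Part of the Interaction Behind Double Descent Is Intrinsic

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetric variance decomposition of Adlam and Pennington attributes the double descent peak to an interaction between initialization and sampling. An interaction is measured by reusing one random seed on different datasets. It therefore depends on how the seed is turned into an initialization, even when the distribution of the trained model on every dataset is held fixed. We ask how much of the interaction is present in *every* implementation of the same algorithm, and we answer this exactly for random feature regression in the proportional limit. The smallest possible interaction is the variance of an explicit function under the Marchenko–Pastur law. It diverges at the interpolation threshold, but in the original authors' main example it is only about 0.1% of the peak. All of the rest, including the whole interaction with label noise, can be turned into a main effect of the seed. We also determine every attainable pair of seed variance and seed–input interaction. The proof identifies the law of the entire trained function, given the data, in Wasserstein distance.

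## 1 Introduction

The test error of many learning methods peaks when the model is just large enough to fit its training set [2, 3]. Adlam and Pennington [1] examined this peak in random feature regression by splitting the variance among the initial parameters $P$, the training inputs $X$, the label noise $\varepsilon$, and their interactions. Only the interactions $V_{PX}$ and $V_{PX\varepsilon}$ diverge. Because their decomposition is symmetric, this conclusion does not depend on an order of conditioning.

A different choice remains. To separate $V_P$ from the interactions, one must say what it means to train on two datasets with the same randomness. The usual convention is to reuse the weight matrix. But a program may consult the data while converting its seed into weights, and still produce exactly Gaussian weights on every dataset. Such a program implements the same randomized algorithm, and no experiment with fresh seeds can distinguish it from the usual one. Its variance decomposition can nevertheless be different.

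Is the interaction behind double descent a property of the algorithm, or of the implementation? Increasing the interaction is easy: hash the data into the seed. Decreasing it requires networks trained on independent datasets to make nearly the same large errors, at a point where those errors are extremely sensitive to the data.

We show that this is possible up to an explicit limit. Given the data, the fluctuation of the trained network has a nonlinear part whose law asymptotically forgets the data, and a Gaussian linear part whose covariance depends on the inputs. The first part can be dictated by the seed. The second cannot be fully dictated, because the seed does not know which directions the inputs will cover well.

### 1.1 Related Work

Sequential variance decompositions were studied in [4, 5]. The symmetric one was introduced to this setting in [1] and independently by Lin and Dobriban [6], and was later computed for structured covariates [7]. All of these works identify the seed with the initial weights.

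In sensitivity analysis, Kouye et al. [8] showed which Sobol' indices of a stochastic model are independent of the representation of its randomness, and gave examples where the others are not. Gao and Zhao [9] discuss the corresponding partial identification problem in causal terms, and Wasserstein sensitivity indices appear in [10]. Our Proposition 1 combines the observation of [8] with the known link between multimarginal couplings and barycenters [11, 12]. We claim no novelty for it. Designing algorithms whose shared seed makes their outputs agree across datasets is the subject of replicability [14]. To our knowledge, the attainable decompositions have not been determined for any model of double descent.

Gaussian equivalence results for random features describe errors [3, 16] or the joint law of finitely many predictions [17]. The effective ridge $\kappa$ below is that of Jacot et al. [15], and the pointwise variance over initializations is studied in [15, 27]. Such information can bound the quality of a coupling, as in Gelbrich's inequality [13], but it cannot construct one. The closest distributional result is due to Han and Xu [18], who describe the ridge estimator against all Lipschitz test functions when the whitened design has independent entries. We need such a statement for dependent nonlinear features. We also need the nonlinear part of the network as a random function.

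Our proof uses Lindeberg's exchange method with a $\chi^2$ computation for Gaussian mixtures, in the spirit of Zhai [19]. It also uses Talagrand's transport inequality [20] to show that revealing little information barely moves a Gaussian measure, a principle familiar from work such as [21]. Proofs are in the Supplementary Material (SM).

### 1.2 Our Contributions

1. We compute the smallest seed–data interaction over all implementations of random feature regression.
2. We prove that it diverges at the interpolation threshold, and we find the exact fraction of the peak that it represents.
3. We show that the interaction between the seed and the label noise can be removed completely.
4. We determine all attainable limits of $(V_P,V_{PX})$, and show that bagging with a shared seed need not remove the peak.
5. We identify the conditional law of the trained function in Wasserstein distance, for centered Lipschitz activations.

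## 2 Variance Decompositions and Implementations

### 2.1 Implementations of a Randomized Algorithm

A randomized learner maps data $D$ and internal randomness $\theta$, which has a prescribed law, to a predictor $\hat y$. We regard $\hat y$ as an element of a separable Hilbert space with norm $\|h\|^2=\mathbb E_x h(x)^2$, and assume $\mathbb E\|\hat y\|^2<\infty$. All random variables take values in Polish spaces.

An **implementation** consists of a seed $P$, independent of everything that generates the data, and a measurable map $\theta=\Psi(P,D)$ such that $\theta$ has the prescribed law for almost every fixed $D$. The **standard implementation** is $\theta=P$. In every implementation $\theta$ is independent of $D$, and the joint law of $(\theta,D,\hat y)$ is the same.

Let $R=\hat y-\mathbb E[\hat y|D]$. The bivariate decomposition of [1] writes the test error as $B+V_D+V_P+V_{PD}$. The bias $B$ and the term $V_D$ depend only on $\mathbb E[\hat y|D]$, while
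$$V_P=\mathbb E\|\mathbb E[R|P]\|^2,\qquad V_{PD}=\mathbb E\|R-\mathbb E[R|P]\|^2 .\tag{1}$$

### 2.2 The Intrinsic Interaction

Write $\mathcal L$ for a law and $\mathcal W_2$ for the quadratic Wasserstein distance.

**Proposition 1.** *The quantities $B$, $V_D$ and $V_P+V_{PD}$ are the same for all implementations. Moreover,*
$$\inf_{\text{implementations}}V_{PD}=\inf_\pi\ \mathbb E\,\mathcal W_2^2\big(\mathcal L(R|D),\pi\big),\tag{2}$$
*where $\pi$ ranges over laws with finite second moment.*

We call (2) the **intrinsic interaction**.

**Example 1.** Let $\hat y=D\theta$, with $D$ real and $\theta\sim\mathcal N(0,1)$. The standard implementation has $V_{PD}=\operatorname{Var}D$. The implementation $\theta=\operatorname{sign}(D)P$ has $V_{PD}=\operatorname{Var}|D|$. This is optimal by (2), since $\mathcal W_2$ is at least the difference of the root second moments. The seed can absorb the sign of $D$ but not its size. (Throughout, $\operatorname{sign}0=1$.)

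## 3 The Intrinsic Interaction of Random Feature Regression

**Problem setup and notation.** We use the model of [1], writing $d$ and $n$ for their $n_0$ and $n_1$. The input dimension $d$, the width $n$ and the sample size $m$ tend to infinity, with $d/m\to\phi$ and $d/n\to\psi$ in $(0,\infty)$. The inputs $X=[x_1,\dots,x_m]\in\mathbb R^{d\times m}$, the teacher $\beta\in\mathbb R^d$, the weights $W\in\mathbb R^{n\times d}$ and the test point $x$ are independent and standard Gaussian. The labels are $y=X^\top\beta/\sqrt d+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2I)$.

The activation $\sigma$ is Lipschitz and satisfies $\mathbb E\sigma(g)=0$ for $g\sim\mathcal N(0,1)$. We assume that
$$\zeta=(\mathbb E\,g\sigma(g))^2\qquad\text{and}\qquad \nu=\mathbb E\sigma(g)^2-\zeta$$
are both positive. This covers $\tanh$ and the centered ReLU. For a fixed ridge $\gamma>0$, put
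$$F=\sigma(WX/\sqrt d),\qquad K=F^\top F/n+\gamma I,\qquad a=FK^{-1}y/n,\qquad \hat y(x)=a^\top\sigma(Wx/\sqrt d).\tag{3}$$

Here $\theta=W$ and $D=(X,y)$, so an implementation does not see $\beta$. Variance terms are computed at fixed $\beta$ and then averaged over $\beta$. The four terms that involve the seed are nonnegative and are determined by
$$\begin{aligned}V_P&=\mathbb E\|\mathbb E[R|P,\beta]\|^2, & V_P+V_{PX}&=\mathbb E\|\mathbb E[R|P,\beta,X]\|^2,\\ V_P+V_{P\varepsilon}&=\mathbb E\|\mathbb E[R|P,\beta,\varepsilon]\|^2, & V_P+V_{PD}&=\mathbb E\|R\|^2,\end{aligned}\tag{4}$$
where $V_{PD}=V_{PX}+V_{P\varepsilon}+V_{PX\varepsilon}$.

Let $\mu$ and $\tilde\mu$ be the limiting spectral laws of $S=XX^\top/d$ and $X^\top X/d$. Both are Marchenko–Pastur laws. Apart from a possible atom at zero, they are supported on $[\lambda_-,\lambda_+]$ with $\lambda_\pm=(\phi^{-1/2}\pm1)^2$.

### 3.1 Main Result: Exact Asymptotics over All Implementations

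**Lemma 1.** *Let $\ell(\lambda)=\zeta\lambda+\nu$. The first equation below has a unique solution $\kappa>0$, and the second defines a number $s\in(0,\infty)$:*
$$\frac\gamma\kappa+\frac\psi\phi\,\mathbb E_{\tilde\mu}\frac{\ell}{\ell+\kappa}=1,\qquad s^2=\frac{\psi\,\mathbb E_{\tilde\mu}\big[(\lambda+\sigma_\varepsilon^2)\,\ell/(\ell+\kappa)^2\big]}{\phi-\psi\,\mathbb E_{\tilde\mu}\big[\ell^2/(\ell+\kappa)^2\big]}.\tag{5}$$

Define
$$r(\lambda)=s\,\frac{\sqrt{\zeta(\nu+\kappa)^2+\zeta^2\nu\lambda}}{\zeta\lambda+\nu+\kappa},\qquad T=s^2\nu+\mathbb E_\mu r^2,\qquad V_*=\operatorname{Var}_\mu r.\tag{6}$$
Also define $q_{\min}$ on $[0,T-V_*]$ by setting $q_{\min}(p)=0$ for $p\le s^2\nu$ and
$$q_{\min}\Big(s^2\nu+\big(\mathbb E_\mu\min\{r,t\}\big)^2\Big)=\operatorname{Var}_\mu\min\{r,t\},\qquad t\ge0.\tag{7}$$

**Theorem 1.** *In the limit above:*

1. *Every sequence of implementations satisfies $V_P+V_{PD}\to T$ and*
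$$\liminf\,(V_{PX}+V_{PX\varepsilon})\ge V_*.$$
2. *Some sequence of implementations satisfies*
$$(V_P,\ V_{PX},\ V_{P\varepsilon},\ V_{PX\varepsilon})\to(T-V_*,\ V_*,\ 0,\ 0).$$
*Hence the infimum of $V_{PD}$ over implementations converges to $V_*$. Every value in $[0,T-V_*]$ is an attainable limit of $V_P$.*
3. *If $\sigma_\varepsilon>0$, the set of attainable limits of $(V_P,V_{PX})$ is exactly*
$$\{(p,q):\ 0\le p\le T-V_*,\ \ q_{\min}(p)\le q\le T-p\}.$$

As in [1], we send the ridge to zero after taking the high-dimensional limit.

**Corollary 1.** *Fix $\phi$ and let $(\gamma,\psi)\to(0,\phi)$. Then $V_*$ and $T-V_*$ both diverge, even if $\sigma_\varepsilon=0$, and*
$$\frac{V_*}{T}\to\omega:=\frac{\operatorname{Var}_\mu\big[(\lambda+\nu/\zeta)^{-1/2}\big]}{1+\mathbb E_\mu\big[(\lambda+\nu/\zeta)^{-1}\big]}\in(0,1).\tag{8}$$
*The ratio has the same limit as $\gamma\to0$ at any fixed $\psi<\phi$. For every activation, $\omega\le\phi^2/(1-\phi)^2$ if $\phi<1$ and $\omega\le1/\phi$ if $\phi>1$. As $\phi\to0$, $\omega\sim\phi^2/4$.*

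### 3.2 The Law of the Trained Function

Theorem 1 rests on the following description of $R$. For $b\in\mathbb R^d$, let $\operatorname{lin}(b)$ be the function $x\mapsto b^\top x/\sqrt d$.

**Theorem 2.** *There is a random function $N$, symmetric in law and orthogonal to all affine functions, with $\mathbb E\|N\|^2\to s^2\nu$ and the following property. If $g\sim\mathcal N(0,I_d)$ and $N,g,D$ are independent, then*
$$\mathbb E\,\mathcal W_2^2\Big(\mathcal L(R\,|\,D),\ \mathcal L\big(N+\operatorname{lin}(r(S)g)\,\big|\,D\big)\Big)\to0 .\tag{9}$$

The function $N$ is the nonlinear part of a network whose readout vector has been attached to fresh, independent first-layer weights.

## 4 What the Interaction Says about Double Descent

### 4.1 Bivariate Decomposition: The Main Effect Can Diverge

Corollary 1 strengthens the qualitative conclusion of [1]: the seed–data interaction diverges under every implementation. The reason is visible in (9). The function $r$ is strictly decreasing, so the network fluctuates less along directions that the inputs cover well. As in Example 1, a seed cannot anticipate the size of a fluctuation.

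The quantitative attribution is much less stable. In the standard implementation $V_P$ stays bounded [1, Corollary 1], so the interaction accounts for the entire peak. In the optimal implementation it accounts for a fraction $\omega$. Figure 1 of [1] uses $\sigma=\tanh$ and $\phi=1/16$. There Corollary 1 gives $\omega\le1/225$, and evaluating (8) gives $\omega\approx10^{-3}$.

The optimal implementation is built from transport couplings. When $d>m$, a rank-one update already makes $V_P$ diverge.

**Proposition 2.** *Let $\phi>1$, and let the seed be a standard Gaussian pair $(W^0,g)\in\mathbb R^{n\times d}\times\mathbb R^d$. Compute $a$ from (3) with weights $W^0$, and let $e=a/|a|$, or a fixed unit vector if $a=0$. Let $\Pi$ project onto the orthogonal complement of the training inputs. Then*
$$W=W^0+e\,\big(g-(W^0)^\top e\big)^\top\Pi$$
*is an implementation, and it has $\liminf V_P\ge\zeta s^2(1-1/\phi)^2$.*

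### 4.2 Trivariate Decomposition: The Label Noise Interaction Is Removable

Label noise raises the peak through the scalar $s$. The realized labels, however, do not appear in the second law in (9). This is why $V_{PX\varepsilon}$, one of the two divergent terms of [1], can be made to vanish.

This affects the semi-classical decomposition discussed in [1], whose bias is $B+V_P+V_X+V_{PX}$ and whose variance collects the terms involving $\varepsilon$. With label noise, both diverge in the standard implementation. By Theorem 1, either one can be made finite. The implementation in part 2 reduces the semi-classical variance to $V_{X\varepsilon}$, and the point $(0,0)$ in part 3 reduces the semi-classical bias to $B+V_X$.

**Remark 1.** These changes require looking at the labels. If $\Psi$ ignores $y$, then by linearity $\mathbb E[R|P,\beta,X]$ is $R$ evaluated at the noiseless labels, so $V_P+V_{PX}$ keeps its standard value. In the other direction, our lower bounds hold with the same proof if $\Psi$ is also given $\beta$ and $\varepsilon$.

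## 5 Ensemble Learning

Average the $k_Pk_D$ predictors obtained from $k_P$ independent seeds and $k_D$ independent datasets with a common teacher. The calculation in [1, Section 5] applies to every implementation and gives the test error
$$B+\frac{V_D}{k_D}+\frac{V_P}{k_P}+\frac{V_{PD}}{k_Pk_D}.$$
For $k_D=1$ this does not depend on the implementation, so averaging over all seeds always removes the peak. For $k_P=1$ and $k_D\to\infty$, the excess over $B$ can be any number in $[0,T-V_*]$. Bagging with a shared seed can therefore leave a fraction $1-\omega$ of the peak in place, and no more.

The implementation that is worst for bagging is best for replication. Two runs with a common seed and independent datasets satisfy
$$\mathbb E\|\hat y-\hat y'\|^2=2(V_D+V_{PD}).$$
Thus $2(V_D+V_*)$ is asymptotically the least disagreement achievable without changing the algorithm's output distribution. Near the threshold it is smaller than the standard disagreement by the factor $\omega$.

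## 6 Conclusion

We separated the part of the seed–data interaction that belongs to random feature regression from the part that belongs to its implementation. The intrinsic part diverges, and it comes from the anisotropy of the sample covariance of the inputs. The remainder can be moved into the main effect of the seed.

Our results concern isotropic Gaussian inputs, with the ridge removed after the high-dimensional limit. We do not know whether an optimal implementation can run in polynomial time. We also have not determined every attainable split between $V_{P\varepsilon}$ and $V_{PX\varepsilon}$.

## Broader Impact

This work is theoretical. It suggests that studies which attribute variance to seeds should report how seeds are matched across datasets.

---

# Supplementary Material

Constants $C$ may depend on $\sigma,\gamma,\phi,\psi,\sigma_\varepsilon$, but not on the dimensions. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Replacing $\sigma$ by $-\sigma$ leaves $\hat y$ unchanged, so we assume $\mathbb E\,g\sigma(g)=\sqrt\zeta$.

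## S1 From couplings to implementations

For Hilbert-valued $A$ and $A'$, each defined jointly with $D$, write $A\approx A'$ if
$$\mathbb E\,\mathcal W_2^2(\mathcal L(A|D),\mathcal L(A'|D))\to0.$$
This relation is transitive. When $A$ and $A'$ have bounded fourth moments, it suffices to couple them, with the same $D$, so that $\|A-A'\|\to0$ in probability. Optimal couplings can be chosen measurably in the conditioning variables [23, Corollary 5.22].

**Lemma S1.** *Let $R^0$ be a function of $D$ and of an independent seed $P_0$. There is an implementation with seed $(P_0,U)$, where $U$ is an independent uniform variable, such that*
$$\mathbb E\|R-R^0\|^2=\mathbb E\,\mathcal W_2^2(\mathcal L(R|D),\mathcal L(R^0|D)).$$

*Proof.* Given $D$, take an optimal coupling of the two laws and glue it to the conditional law of $\theta$ given $(R,D)$. This gives a joint law of $(R^0,\theta)$ in which $\theta$ has the prescribed marginal. By the transfer theorem [24, Theorem 6.10], $\theta$ can be realized as a measurable function of $(R^0,D,U)$. ∎

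*Proof of Proposition 1.* The first claim holds because the law of $(\hat y,D)$ is fixed and $V_P+V_{PD}=\mathbb E\|R\|^2$. For each $D$, the pair $(R,\mathbb E[R|P])$ couples $\mathcal L(R|D)$ to the fixed law of $\mathbb E[R|P]$. This gives "$\ge$" in (2). For "$\le$", apply Lemma S1 with $R^0=P_0\sim\pi$, and note that $V_{PD}\le\mathbb E\|R-P_0\|^2$. ∎

## S2 Decomposition of the predictor

Let $\Gamma(A)=A(A^\top A+\gamma I)^{-1}$. Then
$$\|\Gamma(A)\|\le\frac1{2\sqrt\gamma},\qquad\|\Gamma(A)-\Gamma(A')\|_F\le\frac{\|A-A'\|_F}\gamma.\tag{S1}$$
The second bound follows by applying the $\gamma^{-1}$-Lipschitz function $t/(t^2+\gamma)$ to the symmetric dilations of $A$ and $A'$.

We have $a=\Gamma(F/\sqrt n)\,y/\sqrt n$. Given $(W,X)$, the vector $y$ is $\mathcal N(0,X^\top X/d+\sigma_\varepsilon^2I)$. Hence $a$ is conditionally centered Gaussian, with
$$\operatorname{Cov}(a\,|\,W,X)\preceq C(1+\|S\|)\,I/n.\tag{S2}$$
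In particular, $|a|$ has bounded moments, $\mathbb E(\sum_ia_i)^2\le C$ and $\mathbb Ea_i^4\le C/n^2$. The last bound gives $\max_i|a_i|\to0$ in probability.

For $w\in\mathbb R^d$, put $\rho(w)=|w|/\sqrt d$ and $\hat w=w/|w|$. Let $h_k$ be the orthonormal Hermite polynomials and $c_k(\rho)=\mathbb E\,\sigma(\rho g)h_k(g)$. Then
$$\sigma(w^\top x/\sqrt d)=\sum_{k\ge0}c_k(\rho(w))\,h_k(\hat w^\top x).$$
Since $\sigma$ is Lipschitz,
$$\sum_k(c_k(\rho)-c_k(\rho'))^2\le C(\rho-\rho')^2,\qquad\sum_kk\,c_k(\rho)^2=\rho^2\,\mathbb E\sigma'(\rho g)^2\le C\rho^2.\tag{S3}$$
The linear term is $\operatorname{lin}(u(w))$, where $u(w)=\sqrt d\,c_1(\rho(w))\hat w$. The map $u$ is odd, and it is $C$-Lipschitz by Bessel's inequality. For Gaussian $w$ we have $\mathbb E(\rho(w)-1)^2\le2/d$, so
$$\mathbb E\,c_0(\rho(w))^2\le C/d,\qquad\mathbb E|u(w)-\sqrt\zeta\,w|^2\le C.\tag{S4}$$

Let $w_i$ be the rows of $W$, let $\rho_i=\rho(w_i)$, and let $\sigma_w^\perp$ be the sum of the Hermite terms with $k\ge2$. Then
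$$\hat y=\sum_ia_ic_0(\rho_i)+\operatorname{lin}(b)+N(a,W),\qquad b=\sum_ia_iu(w_i),\quad N(a,W)=\sum_ia_i\sigma^\perp_{w_i}.\tag{S5}$$
By (S2) and (S4), the constant term has second moment $O(1/d)$. Also $|b|\le C\|W\||a|$, so $|b|/\sqrt d$ has bounded moments.

**Lemma S2.** *Let $\hat W$ have rows $\hat w_i$. For all $a$ and all $W,W'$ with nonzero rows,*
$$\|N(a,W)\|\le C\|\hat W\|\,\big(\max_i\rho_i\big)\,|a|,\tag{S6}$$
$$\|N(a,W)-N(a,W')\|\le C\big(\|\hat W\|+\|\hat W'\|\big)\big(\max_i|a_i|\big)\frac{\|W-W'\|_F}{\sqrt d}.\tag{S7}$$

*Proof.* Hermite orthogonality gives
$$\|N(a,W)\|^2=\sum_{k\ge2}\Big|\sum_ia_ic_k(\rho_i)\hat w_i^{\otimes k}\Big|^2,$$
and likewise for differences. For any tensors $t_i$,
$$\Big|\sum_i\hat w_i\otimes t_i\Big|^2\le\|\hat W\|^2\sum_i|t_i|^2.\tag{S8}$$
Together with (S3), this proves (S6).

For (S7), abbreviate $c_k=c_k(\rho(w))$ and $c_k'=c_k(\rho(w'))$. For $k\ge2$,
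$$c_k\hat w^{\otimes k}-c_k'\hat w'^{\otimes k}=\hat w\otimes\big[c_k\hat w^{\otimes(k-1)}-c_k'\hat w'^{\otimes(k-1)}\big]+\big[c_k'(\hat w-\hat w')\otimes\hat w'^{\otimes(k-2)}\big]\otimes\hat w'.$$
We have $|\hat w^{\otimes j}-\hat w'^{\otimes j}|^2\le j|\hat w-\hat w'|^2$ and $\rho(w')|\hat w-\hat w'|\le2|w-w'|/\sqrt d$. By (S3), the squared norms of the two brackets therefore sum over $k$ to at most $C|w-w'|^2/d$. Apply (S8) to the first term with $\hat W$, and to the second with $\hat W'$. ∎

For Gaussian $W$, we have $\|\hat W\|\le\sqrt n$ always, and $\|\hat W\|\le C$ outside an exponentially unlikely event. So $\|\hat W\|$, $\max_i\rho_i$ and $\|N(a,W)\|$ have bounded moments of every order.

## S3 Gaussian equivalents in Wasserstein distance

Call a random vector $z\in\mathbb R^p$, with $m\le p\le C_0n$, **regular** if it is a $C_0$-Lipschitz function of a standard Gaussian vector and $|\mathbb Ez|\le C_0$. Constants in this section may depend on $C_0$. Regular vectors have three standard properties.

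- Each $e^\top z$ has subgaussian norm at most $C|e|$, by Gaussian concentration. In particular $\|\mathbb Ezz^\top\|\le C$.
- $\operatorname{Var}(z^\top Az)\le C\,\mathbb E|(A+A^\top)z|^2\le C\|A\|_F^2$, by the Gaussian Poincaré inequality.
- A matrix $Z$ with at most $n$ independent regular rows satisfies $\mathbb P(\|Z\|>C(\sqrt n+t))\le e^{-t^2}$, by a net argument [25, Chapter 4].

For $Z\in\mathbb R^{n\times p}$, let $F$ denote its first $m$ columns. Define $K$ and $a$ from $F$ as in (3), and put $v(Z)=Z^\top a$.

**Lemma S3.** *Let $y$ be deterministic with $|y|^2\le C_0n$. Let $Z$ and $Z'$ each have i.i.d. regular rows, with the same second moment matrix $\Omega$. Then, uniformly over these choices,*
$$\mathcal W_2\big(\mathcal L(v(Z)),\mathcal L(v(Z'))\big)=o(\sqrt n).$$

*Proof.* Fix a 1-Lipschitz $h:\mathbb R^p\to\mathbb R$ and $\delta\in(0,1)$. Put $h_\delta(v)=\mathbb Eh(v+\delta G)$ with $G$ standard Gaussian, so that $|h-h_\delta|\le\delta\sqrt p$. We exchange the rows one at a time and bound each change in $\mathbb Eh_\delta(v)$.

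**Removing one row.** Let $z$ be the row being exchanged and $f$ its first $m$ coordinates. Mark quantities computed without this row by a minus sign, keeping the normalization $n$. Put $\alpha=K^{-1}y$ and $\alpha_-=K_-^{-1}y$. The readout weight of the row is $\tau=f^\top\alpha/n$, and $K\alpha=y$ gives $\alpha=\alpha_--\tau K_-^{-1}f$. Hence
$$\tau=\frac{f^\top\alpha_-}{n+f^\top K_-^{-1}f},\qquad v=v_-+\tau Mz,\qquad Mz:=z-\tfrac1nZ_-^\top F_-K_-^{-1}f.$$
Condition on the other rows. We may assume $\|Z_-\|\le C\sqrt n$, because the complement is exponentially unlikely and $\mathbb E|\tau Mz|^2$ is polynomially bounded. Then $\|M\|\le C$. Also $|\alpha_-|\le C\sqrt n$. Define
$$\hat\tau=\tau\,\mathbf 1\{|f^\top\alpha_-|\le\sqrt n\log n,\ |z|\le C\sqrt n\},\qquad\tau_0=\frac{f^\top\alpha_-}{n+\mathbb Ef^\top K_-^{-1}f}.$$
The truncation fails with probability smaller than any power of $n$, so we may replace $\tau$ by $\hat\tau$. The variance bound for quadratic forms gives
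$$|\hat\tau|\le\frac{\log n}{\sqrt n},\qquad\|\tau_0\|_{L^2}\le\frac C{\sqrt n},\qquad\|\hat\tau-\tau_0\|_{L^2}\le\frac{C\log n}n.\tag{S9}$$

**Reduction to moments.** Let $\Delta=\hat\tau Mz/\delta$, and let $\Delta'$ be its analogue for the other row law. Put $L_\Delta=\exp(\Delta^\top G-|\Delta|^2/2)$. Then
$$h_\delta(v_-+\delta\Delta)-h_\delta(v_-)=\mathbb E_G\big[(h(v_-+\delta G)-h_\delta(v_-))L_\Delta\big].$$
We have $\operatorname{Var}_Gh(v_-+\delta G)\le\delta^2$ and $\mathbb E_GL_\Delta L_{\Delta'}=\exp(\Delta^\top\Delta')$. Cauchy–Schwarz and the exponential series now give
$$\big|\mathbb Eh_\delta(v_-+\delta\Delta)-\mathbb Eh_\delta(v_-+\delta\Delta')\big|^2\le\delta^2\sum_{k\ge1}\frac{|\mathbb E\Delta^{\otimes k}-\mathbb E\Delta'^{\otimes k}|^2}{k!}.\tag{S10}$$

**The term $k=1$.** The vector $\mathbb E\tau_0z$ depends on the row law only through $\Omega$. By (S9) and $\|\Omega\|\le C$, we have $|\mathbb E(\hat\tau-\tau_0)z|\le C\log n/n$.

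**The term $k=2$.** The matrix $(\mathbb E\tau_0^2)\Omega$ also depends only on $\Omega$. By (S9),
$$\big\|\mathbb E\hat\tau^2zz^\top-(\mathbb E\tau_0^2)\Omega\big\|_F\le\sup_{\|A\|_F=1}\operatorname{Cov}(\hat\tau^2,z^\top Az)+\big|\mathbb E\hat\tau^2-\mathbb E\tau_0^2\big|\,\|\Omega\|_F\le\frac{C\log^2n}n.$$
So the first two terms of (S10) are $O_\delta(n^{-2}\log^4n)$.

**The terms $k\ge3$.** These are small for each row law separately. Let $\tilde\Delta$ be built from an independent copy $\tilde z$ of $z$, and put $H=\Delta^\top\tilde\Delta$. Then $|\mathbb E\Delta^{\otimes k}|^2=\mathbb EH^k$, and
$$|H|\le\frac{\log^2n}{\delta^2n}\,|z^\top M^\top M\tilde z|\,\mathbf 1\{|\tilde z|\le C\sqrt n\}.$$
Given $\tilde z$, the right side has subgaussian norm $O_\delta(n^{-1/2}\log^2n)$. Therefore
$$\sum_{k\ge3}\frac{|\mathbb E\Delta^{\otimes k}|^2}{k!}\le\mathbb E|H|^3e^{|H|}=O_\delta(n^{-3/2}\log^6n).$$
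The same holds for $\Delta'$.

**Summation.** Each exchange costs $O_\delta(n^{-3/4}\log^3n)$, uniformly in $h$. By Kantorovich duality,
$$\mathcal W_1\le2\delta\sqrt p+O_\delta(n^{1/4}\log^3n).$$
Since $\delta$ is arbitrary, $\mathcal W_1=o(\sqrt n)$. By (S1), $|v(Z)|\le C\|Z\|$, so both vectors have fourth moment $O(n^2)$. The inequality $\mathbb E\xi^2\le(\mathbb E\xi)^{2/3}(\mathbb E\xi^4)^{1/3}$ for $\xi\ge0$ completes the proof. ∎

## S4 Exact asymptotics for the linear part

### S4.1 Gaussian features

Let $F$ have $n$ independent $\mathcal N(0,\Sigma)$ rows in $\mathbb R^m$, with the spectrum of $\Sigma$ in a fixed compact subset of $(0,\infty)$. Let $y$ be deterministic with $|y|^2=O(n)$, and put $\alpha=K^{-1}y$. Define $\kappa_n>0$, $Q$ and $s_n$ by
$$Q=(\Sigma+\kappa_nI)^{-1},\qquad\frac\gamma{\kappa_n}+\frac{\operatorname{tr}\Sigma Q}n=1,\qquad s_n^2=\frac{y^\top\Sigma Q^2y}{n-\operatorname{tr}\Sigma^2Q^2}.$$
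We use the standard deterministic equivalents [22, Proposition 1 and the two displays following it]. For deterministic unit vectors $e$ and symmetric matrices $A$ of bounded norm,
$$\begin{aligned}\gamma\,e^\top\alpha&=\kappa_n\,e^\top Qy+o_{\mathbb P}(\sqrt n),\\ \gamma^2\alpha^\top A\alpha&=\kappa_n^2\big(y^\top QAQy+s_n^2\operatorname{tr}A\Sigma Q^2\big)+o_{\mathbb P}(n).\end{aligned}\tag{S11}$$
The convergence of spectral measures assumed in [22] can be arranged by passing to subsequences. The next lemma is a noiseless counterpart of [18, Theorem 2.2].

**Lemma S4.** *Let $\alpha^*=(\kappa_n/\gamma)\,Q(y+s_n\Sigma^{1/2}g)$, with $g$ standard Gaussian. Then $\mathcal W_2(\mathcal L(\alpha),\mathcal L(\alpha^*))=o(\sqrt n)$, and $|a|^2-s_n^2\to0$ in probability.*

*Proof.* First suppose that $\Sigma$ has a bounded number of distinct eigenvalues, with spectral projections $\Pi_l$. Let $e_l$ be the unit vector along $\Pi_ly$, or zero if $\Pi_ly=0$. Put $\Pi_l'=\Pi_l-e_le_l^\top$.

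Both laws are invariant under the group $\mathcal O$ of orthogonal matrices that fix $y$ and commute with $\Sigma$. Take $\alpha$ and $\alpha^*$ independent. The vector $\alpha^*$ also satisfies (S11), by Gaussian concentration. Therefore
$$\min_{O\in\mathcal O}|\alpha-O\alpha^*|^2=\sum_l\Big[\big(e_l^\top(\alpha-\alpha^*)\big)^2+\big(|\Pi_l'\alpha|-|\Pi_l'\alpha^*|\big)^2\Big]=o_{\mathbb P}(n).$$
If $O_*$ is a minimizer and $O$ is an independent Haar element of $\mathcal O$, then $(O\alpha,OO_*\alpha^*)$ couples the two laws. Their fourth moments are $O(n^2)$, which proves the first claim in this case.

In general, round the eigenvalues of $\Sigma^{1/2}$ up to multiples of $\delta$. By the resolvent identity, $\alpha$ changes by $O(\delta\sqrt n)$ in $L^2$. We have $\gamma\le\kappa_n\le C$ and $n-\operatorname{tr}\Sigma^2Q^2\ge n\gamma/\kappa_n$, and the left side of the equation for $\kappa_n$ has derivative at most $-\gamma/\kappa_n^2$. Hence $\kappa_n$ and $s_n^2$ change by $O(\delta)$, and $\alpha^*$ changes by $O(\sqrt{\delta n})$ in $L^2$. Now let $\delta\to0$.

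Finally, $n|a|^2=y^\top\alpha-\gamma|\alpha|^2$. By (S11), up to $o_{\mathbb P}(n)$ this equals
$$\frac{\kappa_n}\gamma\big(y^\top\Sigma Q^2y-\kappa_ns_n^2\operatorname{tr}\Sigma Q^2\big)=\frac{\kappa_n}\gamma s_n^2\,(n-\operatorname{tr}\Sigma Q)=ns_n^2.\qquad∎$$

### S4.2 Random features

From now on, $\Sigma=\zeta X^\top X/d+\nu I$. The Marchenko–Pastur theorem and concentration of quadratic forms in $y$ give $\kappa_n\to\kappa$ and $s_n\to s$ in probability.

**Lemma S5.** *In model (3), $|a|\to s$ in probability. With $\bar b=\zeta XQy/\sqrt d$ and an independent $g\sim\mathcal N(0,I_d)$,*
$$\operatorname{lin}(b)\approx\operatorname{lin}(\bar b+r(S)g).$$

*Proof.* Both sides have bounded fourth moments. We may therefore restrict to the event
$$\|X\|\le C\sqrt d,\qquad\sum_j(\rho(x_j)-1)^2\le C,\qquad|y|^2\le Cn,$$
whose probability tends to one.

**Replacement by Gaussian rows.** Given such a $D$, the vector $z=(f,u)=(\sigma(X^\top w/\sqrt d),u(w))$ is regular. Indeed, it is Lipschitz in $w$, we have $\mathbb Eu=0$, and $|\mathbb Ef|^2=\sum_jc_0(\rho(x_j))^2\le C$.

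With these rows, $v(Z)=(y-\gamma\alpha,\,b)$. Thus $v$ and $y$ determine both $b$ and $n|a|^2=y^\top\alpha-\gamma|\alpha|^2$, and changing $v$ by $o_{\mathbb P}(\sqrt n)$ affects neither claim. By Lemma S3, we may replace the rows by $\mathcal N(0,\Omega)$ rows, where $\Omega=\mathbb E_wzz^\top$.

**Simplifying the covariance.** Let
$$\Omega_0=\begin{pmatrix}\Sigma&\zeta X^\top/\sqrt d\\ \zeta X/\sqrt d&\zeta I\end{pmatrix}\succeq0.$$
We claim that $\|\Omega-\Omega_0\|_1=O_{\mathbb P}(\sqrt n)$. Let $\hat X$ have columns $\hat x_j=x_j/|x_j|$, and put $z^\circ=(\sigma(\hat X^\top w),\sqrt\zeta\,w)$. By (S4), $\mathbb E_w|z-z^\circ|^2\le C$. So the second moment matrices of $z$ and $z^\circ$ differ by $O(\sqrt n)$ in trace norm.

By the Hermite expansion, the second moment matrix of $z^\circ$ is $\Omega_0$ with $\hat X$ in place of $X/\sqrt d$, plus off-diagonal entries in the first block that are bounded by $\nu(\hat x_j^\top\hat x_k)^2$. We have $\mathbb E\sum_{j\ne k}(\hat x_j^\top\hat x_k)^4\le C$ and $\|\hat X-X/\sqrt d\|_F\le C$. This matrix is therefore within $O_{\mathbb P}(1)$ of $\Omega_0$ in Frobenius norm, which proves the claim.

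Now take $Z=G\Omega^{1/2}$ and $Z_0=G\Omega_0^{1/2}$, with a common Gaussian matrix $G$. The Powers–Størmer inequality [26] states that $\|\Omega^{1/2}-\Omega_0^{1/2}\|_F^2\le\|\Omega-\Omega_0\|_1$. Hence $\|Z-Z_0\|_F=O_{\mathbb P}(n^{3/4})$.

By (S1), $v(Z)-v(Z_0)$ is the product of $y$ with a matrix that depends only on $(G,X)$ and has Frobenius norm $O_{\mathbb P}(n^{1/4})$. Given $(G,X)$, the vector $y$ is centered with bounded covariance. So $|v(Z)-v(Z_0)|=O_{\mathbb P}(n^{1/4})$, and we may use $\Omega_0$.

**Solving the Gaussian model.** Under $\Omega_0$, we have $u=\Lambda f+u_\perp$ with $\Lambda=\zeta X\Sigma^{-1}/\sqrt d$. Here $\|\Lambda\|\le C$, and $u_\perp\sim\mathcal N(0,\zeta\nu\,\ell(S)^{-1})$ is independent of $f$. Since $F^\top a=y-\gamma\alpha$, we have in law
$$b=\Lambda(y-\gamma\alpha)+|a|\,\big(\zeta\nu\,\ell(S)^{-1}\big)^{1/2}g',$$
where $g'$ is an independent standard Gaussian vector. By Lemma S4, we may replace $\alpha$ by $\alpha^*$ and $|a|$ by $s_n$. The result is Gaussian with mean $\Lambda\Sigma Qy=\bar b$. Up to $o_{\mathbb P}(1)$ in operator norm, its covariance is the following function of $S$:
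$$s^2\left(\frac{\kappa^2\zeta^2\lambda}{\ell\,(\ell+\kappa)^2}+\frac{\zeta\nu}\ell\right)=s^2\,\frac{\zeta(\nu+\kappa)^2+\zeta^2\nu\lambda}{(\ell+\kappa)^2}=r(\lambda)^2.\qquad∎$$

## S5 The nonlinear part and the proof of Theorem 2

The pair $(a,b)$ has $O(n)$ coordinates, while $W$ has order $n^2$. We use this gap to make them independent at negligible cost.

**Lemma S6.** *If $W^\circ$ is a standard Gaussian matrix independent of $(W,D)$, then*
$$\operatorname{lin}(b)+N(a,W)\approx\operatorname{lin}(b)+N(a,W^\circ).$$

*Proof.* Let $J=(\sqrt n\,a,\,b)$, so that $\mathbb E|J|^2\le Cn$. Fix $\delta>0$ and let $\tilde J=(\sqrt n\,\tilde a,\,\tilde b)=J+\delta G$, with independent Gaussian noise $G$. The conditional mutual information satisfies
$$I(W;\tilde J\,|\,D)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(J,\delta^2I)\,\|\,\mathcal N(0,\delta^2I)\big)\le Cn/\delta^2.$$
Talagrand's inequality [20] states that $\mathcal W_2^2(\pi,\mathcal N(0,I))\le2\,\mathrm{KL}(\pi\|\mathcal N(0,I))$ in every dimension. Apply it to $\pi=\mathcal L(W|\tilde J,D)$. We obtain a standard Gaussian $W'$, independent of $(\tilde J,D)$, with
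$$\mathbb E\|W-W'\|_F^2\le Cn/\delta^2.$$
Since $\max_i|a_i|\to0$ in probability, (S7) shows that $\|N(a,W)-N(a,W')\|\to0$ in probability. By the moment bounds, it also tends to zero in $L^2$. Together with (S6), this places $\operatorname{lin}(b)+N(a,W)$ within $C\delta+o(1)$ of $\operatorname{lin}(\tilde b)+N(\tilde a,W')$ in $L^2$.

The triples $(D,\tilde J,W')$ and $(D,\tilde J,W^\circ)$ have the same law. By (S6) again, $\operatorname{lin}(\tilde b)+N(\tilde a,W^\circ)$ is within $C\delta$ of $\operatorname{lin}(b)+N(a,W^\circ)$ in $L^2$. Let $n\to\infty$ and then $\delta\to0$. ∎

**Lemma S7.** *Let $a^\circ$ be the readout computed from an independent copy of $(W,X,\beta,\varepsilon)$. Then $\min_\pi|a-\pi a^\circ|\to0$ in probability, where $\pi$ ranges over permutation matrices.*

*Proof.* The minimum is the $\mathcal W_2$ distance between the empirical laws of the entries of $\sqrt n\,a$ and $\sqrt n\,a^\circ$.

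Write $\varepsilon=\sigma_\varepsilon\varepsilon_0$ with $\varepsilon_0$ standard Gaussian. Consider the set where $\|W\|$, $\|X\|$, $|\beta|$ and $|\varepsilon_0|$ are at most $C\sqrt d$. Its probability tends to one. On this set, (S1) shows that $a$ is a $C/\sqrt n$-Lipschitz function of $(W,X,\beta,\varepsilon_0)$. The same is true of $n^{-1}\sum_ih(\sqrt n\,a_i)$ for every 1-Lipschitz $h:\mathbb R\to\mathbb R$. Extend this function with the same Lipschitz constant and apply Gaussian concentration. The integrals of $h$ under the two empirical laws then differ by $o_{\mathbb P}(1)$.

By (S2), the fourth moments of both empirical laws are bounded in probability. The laws on $\mathbb R$ with a given fourth moment bound form a $\mathcal W_2$-compact set, on which $\mathcal W_2$ metrizes weak convergence. On that set, finitely many Lipschitz test functions therefore control $\mathcal W_2$ to any given accuracy. ∎

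*Proof of Theorem 2.* Take $W^\circ$ independent of $(W,D,a^\circ)$, and let $\pi$ be the optimal permutation in Lemma S7. By (S6), $N(a,W^\circ)$ is within $o_{\mathbb P}(1)$ of
$$N(\pi a^\circ,W^\circ)=N(a^\circ,\pi^{-1}W^\circ)=:N.$$
The matrix $\pi^{-1}W^\circ$ is standard Gaussian and independent of $(W,D,a^\circ)$. Thus $N$ is independent of $(b,D)$. It is symmetric in law because $a^\circ$ is. Combining (S5) with Lemmas S5 and S6 gives
$$\hat y\approx\operatorname{lin}(\bar b+r(S)g)+N.$$
Centering two laws does not increase their $\mathcal W_2$ distance, and (9) follows.

It remains to compute the norm. By independence,
$$\mathbb E\|N\|^2=\mathbb E|a|^2\;\mathbb E\|\sigma_w^\perp\|^2+\mathbb E\Big[\Big(\sum_ia_i\Big)^2-|a|^2\Big]\,\|\mathbb E\sigma_w^\perp\|^2.$$
The first term tends to $s^2\nu$, by Lemma S5 and (S3). In the second, the expectation is bounded by (S2). Jensen's inequality and (S6), applied with all weights equal to $1/n$, give $\|\mathbb E\sigma_w^\perp\|^2\le C/n$. ∎

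## S6 Proof of Theorem 1

### S6.1 Lower bounds

Write $R(x)=\xi^\top x+R^\perp(x)$, where $R^\perp$ is orthogonal to all linear functions. The law of $(R,D)$ does not depend on the implementation. So Theorem 2 gives, for every bounded continuous $h$,
$$\mathbb E\|R^\perp\|^2\to s^2\nu,\qquad\mathbb E\,\xi^\top h(S)\xi\to\mathbb E_\mu[hr^2].\tag{S12}$$
In particular, $\mathbb E\|R\|^2\to T$.

For $t>0$, put $A(\lambda)=\min\{t,\,r(\min\{\lambda,\lambda_+\})\}$ and $\bar A=\mathbb E_\mu A$. The function $A$ is bounded away from zero, and it equals $\min\{r,t\}$ on the support of $\mu$. Rotational invariance gives $\mathbb EA(S)=\bar A_nI$, with $\bar A_n\to\bar A$.

Let $\mathcal G$ be a $\sigma$-field independent of $X$, let $\xi'$ be square integrable, and put $\xi_1=\mathbb E[\xi'|\mathcal G]$. Then $\mathbb E|\xi_1|^2=\mathbb E\,\xi_1^\top\xi'$ and $\mathbb E\,\xi_1^\top A(S)\xi_1=\bar A_n\mathbb E|\xi_1|^2$. Cauchy–Schwarz yields
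$$\mathbb E|\xi_1|^2\le\bar A_n\;\mathbb E\,\xi'^\top A(S)^{-1}\xi'.\tag{S13}$$

**Part 1.** Take $\mathcal G=\sigma(P,\beta,\varepsilon)$, $\xi'=\xi$ and $t\ge\sup r$. By (4), (S12) and (S13),
$$V_P+V_{P\varepsilon}\le s^2\nu+(\mathbb E_\mu r)^2+o(1)=T-V_*+o(1).$$
Subtracting from $\mathbb E\|R\|^2$ proves part 1. Every limit $(p,q)$ of $(V_P,V_{PX})$ therefore has $p\le T-V_*$. Nonnegativity of the variance terms gives $0\le q\le T-p$.

**The lower boundary in part 3.** Take $\mathcal G=\sigma(P,\beta)$ and $\xi'=\mathbb E[\xi|P,\beta,X]$. Put $p_1=\mathbb E|\xi_1|^2$ and $q_1=\mathbb E|\xi'|^2-p_1$. Then $V_{PX}\ge q_1$ and $p_1\ge V_P-s^2\nu-o(1)$.

The matrix $tA(S)^{-1}-I$ is positive semidefinite and is determined by $X$. By (S13) and the conditional Jensen inequality,
$$\frac{tp_1}{\bar A_n}\le p_1+q_1+\mathbb E\,\xi^\top\big(tA(S)^{-1}-I\big)\xi=p_1+q_1+t\bar A-\mathbb E_\mu A^2+o(1).$$
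The equality uses (S12) and the fact that, on the support of $\mu$, $r=A$ wherever $A<t$. Since $t\ge\bar A$, rearranging and passing to the limit gives
$$q\ge\operatorname{Var}_\mu A+\Big(\frac t{\bar A}-1\Big)\big(p-s^2\nu-\bar A^2\big).$$
As $t$ grows, $\bar A$ increases continuously from $0$ to $\mathbb E_\mu r$. If $s^2\nu<p\le T-V_*$, choose $t$ with $\bar A^2=p-s^2\nu$. This gives $q\ge q_{\min}(p)$.

### S6.2 Attainability

Let $P_0=(N,g,g')$, where $g'$ is a further independent Gaussian vector. Suppose $R^0$ is a function of $(P_0,D)$ whose conditional law is the second law in (9). Lemma S1 and Theorem 2 then give an implementation with $\mathbb E\|R-R^0\|^2\to0$. Conditional expectations are contractions, so the limits of the terms in (4) may be computed from $R^0$.

Attainable limits are also closed under convex combinations. Indeed, an extra coordinate of the seed can choose between implementations, and each quantity in (4) is then averaged.

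**Part 2.** Take
$$R^*=N+\operatorname{lin}(r(S)g).$$
It does not depend on $\varepsilon$, and $\mathbb E\,r(S)=(\mathbb E_\mu r+o(1))I$. Its four variance terms therefore converge to $(T-V_*,V_*,0,0)$.

Next take $R^0=\operatorname{sign}(X_{11})R^*$. It has the required conditional law because $N$ and $g$ are symmetric. The map $X\mapsto-X$ preserves $S$ and reverses the sign, so $(V_P,V_{PX})\to(0,T)$. Convex combinations give every point $(p,T-p)$ with $0\le p\le T-V_*$.

**Part 3.** Suppose $\sigma_\varepsilon>0$, and let $\chi=\operatorname{sign}(\sin(d\cdot y_1))$. Given $(X,\beta)$, the label $y_1$ is Gaussian with variance $\sigma_\varepsilon^2$. Hence $\mathbb E[\chi|X,\beta]\to0$ uniformly as $d\to\infty$. The choice $R^0=\chi R^*$ therefore attains $(0,0)$.

For $t\ge0$ and $A=\min\{r,t\}$, take
$$R^0=N+\operatorname{lin}\Big(A(S)g+\chi\,(r^2-A^2)^{1/2}(S)\,g'\Big).$$
This has the required conditional law. Averaging over $\varepsilon$ removes the last term in the limit, so
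$$(V_P,V_{PX})\to\big(s^2\nu+(\mathbb E_\mu A)^2,\ \operatorname{Var}_\mu A\big).$$
These points, together with the segment from $(0,0)$ to $(s^2\nu,0)$, form the graph of $q_{\min}$. Every point of the claimed region lies on a vertical segment between that graph and the line $q=T-p$. ∎

## S7 Proofs of Lemma 1, Corollary 1 and Proposition 2

*Proof of Lemma 1.* The left side of the first equation in (5) decreases continuously and strictly from $\infty$ to $0$. At its root, the denominator of $s^2$ is at least $\phi\gamma/\kappa>0$. The numerator is positive and finite. ∎

*Proof of Corollary 1.* Let $(\gamma,\psi)\to(0,\phi)$. If $\kappa$ stayed bounded away from zero along a subsequence, the left side of the first equation in (5) would eventually be less than one. Hence $\kappa\to0$. Since $\ell\ge\nu>0$, the denominator of $s^2$ tends to zero and the numerator tends to a positive limit. So $s\to\infty$. If instead $\psi<\phi$ is fixed, then $\kappa\le\gamma/(1-\psi/\phi)\to0$.

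In both cases $r/s\to\sqrt\nu\,h$ uniformly on the support of $\mu$, where $h(\lambda)=(\lambda+\nu/\zeta)^{-1/2}$. This proves (8). We have $\omega>0$ because $\mu$ is not a point mass, and $\omega<1$ is immediate.

If $\phi<1$, then $\mu$ is supported on $[\lambda_-,\lambda_+]$. The range of $h$ there has length at most $\lambda_-^{-1/2}-\lambda_+^{-1/2}=2\phi/(1-\phi)$. Therefore $\omega\le\operatorname{Var}_\mu h\le\phi^2/(1-\phi)^2$.

If $\phi>1$, then $\mu$ has mass $1-1/\phi$ at zero, where $h$ is largest. Hence
$$\omega\le1-\frac{(\mathbb E_\mu h)^2}{\mathbb E_\mu h^2}\le1-\frac{\mathbb E_\mu h}{h(0)}\le\frac1\phi.$$
As $\phi\to0$, we have $h'=-\tfrac12\phi^{3/2}(1+o(1))$ uniformly on the support of $\mu$, and $\operatorname{Var}_\mu\lambda=1/\phi$. Thus $\omega\sim\phi^2/4$. ∎

*Proof of Proposition 2.* Fix $D$. The vector $e$ depends on $W^0$ only through $W^0(I-\Pi)$, which is independent of $W^0\Pi$. We have
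$$W(I-\Pi)=W^0(I-\Pi),\qquad W\Pi=(I-ee^\top)W^0\Pi+eg^\top\Pi.$$
Given $W^0(I-\Pi)$, the second matrix has the law of $W^0\Pi$. So $W$ is standard Gaussian.

Since $WX=W^0X$, the readout $a$ is unchanged. It is independent of $g$, and
$$W^\top a=(I-\Pi)(W^0)^\top a+|a|\,\Pi g.$$
Consequently $\mathbb E\,g^\top W^\top a=(d-m)\,\mathbb E|a|$. By (S2) and (S4), $\mathbb E|b-\sqrt\zeta\,W^\top a|^2\le C$. Lemma S5 now gives
$$\mathbb E\langle R,\operatorname{lin}(g)\rangle=\frac{\mathbb E\,g^\top b}d\to\sqrt\zeta\,s\,(1-1/\phi).$$
The function $\operatorname{lin}(g)$ is determined by the seed and has unit mean square norm. By Cauchy–Schwarz, $V_P\ge(\mathbb E\langle R,\operatorname{lin}(g)\rangle)^2$, which proves the claim. ∎
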